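# The Cost of Choosing a Root in Directed Formulations for Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnanti and Raghavan gave directed formulations for unitary network design problems and for the Steiner forest problem, and conjectured that in neither case does the linear programming bound depend on the choice of root nodes. We disprove both conjectures and measure the dependence. We (1) construct unit-cost Steiner forest instances without Steiner nodes in which, for a fixed order of the node sets, moving the roots lowers the bound from nearly the integer optimum to nearly two thirds of it, and show that this is the worst case for such instances when no node set is a pair of adjacent nodes; (2) show that for unitary problems the worst ratio between the bounds of two roots lies between 4/3 and 3/2; and (3) show that the unitary formulation need not imply the weak partition inequalities, and that, under unlimited edge replication, the largest factor by which partition inequalities can raise its bound is exactly 5/4.

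**Keywords:** network design; directed formulations; Steiner forest problem; root selection; partition inequalities; worst-case analysis

## 1. INTRODUCTION

A standard way to strengthen a model of an undirected network design problem is to orient the design away from a root node. The root is not part of the problem data, so the modeler must choose one. This article asks how much that choice can affect the linear programming (LP) bound. We study the following problem.

**Network Design Problem with Connectivity Requirements (NDC):** The data are a graph $G=(N,E)$, edge costs $c\ge 0$, and an integer $r_{st}\ge0$ for each pair of nodes. A design may use up to $b_{ij}$ copies of edge $\{i,j\}$. The goal is a cheapest design containing $r_{st}$ edge-disjoint paths between each pair $s,t$.

A node is *required* if it has a positive requirement, and is a *Steiner node* otherwise. The problem is *unitary* if the pairs with positive requirement form a connected graph on the required nodes. The basic nonunitary case is the *Steiner forest problem*, in which each of several disjoint node sets $T_1,\dots,T_P$ must be connected.

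Wong [11] used a directed model for the Steiner tree problem, and Goemans and Myung [6] proved that its bound is the same for every root. Goemans [4] and Chopra [3] directed certain problems with higher requirements. Magnanti and Raghavan [9] extended the approach to all unitary problems. They also directed the Steiner forest problem, by ordering the node sets and choosing a root in each. The resulting LP had an integral solution on 168 of their 170 test instances, none of which had Steiner nodes. They showed that the order can change the bound, and made two conjectures about the roots.

**Conjecture A** ([9, Section 3.2]). For unitary problems, the projection of the directed formulation onto the edge variables does not depend on the root.

**Conjecture B** ([9, Section 5.3]). For the Steiner forest problem, the LP bound does not depend on which node of each set is its root.

Later work concerns smaller models and integrality gaps. Schmidt, Zey, and Margot [10] developed tractable directed Steiner forest models and gave an example with gap 3/2 for them. Byrka, Grandoni, and Traub [2] studied a bidirected cut relaxation in which every node can serve as a root, and proved that its gap is at least 3/2. Lu and An [8] and Alimi, Byrka, and Łukasiewicz [1] recently proved that this gap is below 2. These results compare a relaxation with the integer optimum, and do not compare two choices of roots. To our knowledge, both conjectures have remained open.

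We show that both are false. Table 1 summarizes the results.

**TABLE 1.** Worst-case ratios between LP bounds.

| Problem class | Bounds compared | Ratio |
|---|---|---|
| Steiner forest: unit costs, no Steiner nodes, no node set an adjacent pair | Two choices of roots, same order | Exactly 3/2 |
| Unitary NDC, no edge replication | Two roots | Between 4/3 and 3/2 |
| Unitary NDC, unlimited replication | With and without partition inequalities | Exactly 5/4 |

The first line is our main result. One choice of roots makes the relaxation asymptotically exact, while another produces a gap of 3/2, matching the lower bounds of [2, 10]. The construction starts from many copies of the gap instance of [2]. Its new ingredient is a gadget that forces four node sets to share the capacity of three under one choice of roots, but not under the other. A product of these gadgets amplifies the difference.

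For unitary problems, Jain's theorem [7] already limits the ratio between two roots to 2. We lower this limit to 3/2 and give a nine-node example with ratio 4/3. We do not determine the exact constant. The example also corrects a statement of [9, Section 4.1]: the derivation of the weak partition inequalities given there does not extend to all unitary problems.

Section 2 states the formulations. Section 3 treats unitary problems, and Section 4 treats the Steiner forest problem. Section 5 lists the remaining questions.

### 1.1. Notation

Each edge $\{i,j\}$ gives two arcs, $(i,j)$ and $(j,i)$. For $S\subseteq N$, the symbols $\delta(S)$, $\delta^-(S)$, and $\delta^+(S)$ denote the edges crossing $S$, the arcs entering it, and the arcs leaving it. We write $x(F)=\sum_{e\in F}x_e$, and $y(S,S')$ for the sum of $y$ over the arcs from $S$ to $S'$. Let $\mathrm{econ}(S)$ be the largest requirement of a pair separated by $S$, or 0 if there is none.

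Each $b_{ij}$ is a positive integer or $\infty$. *No replication* means $b\equiv1$, and *unlimited replication* means $b\equiv\infty$. All instances are feasible, and OPT is the integer optimum. Vector inequalities hold componentwise.

## 2. FORMULATIONS

Consider a unitary problem and a required node $\rho$. Define

$$h_\rho(S)=\begin{cases}\mathrm{econ}(S)/2&\text{if }\mathrm{econ}(S)\ge2,\\ 1&\text{if }\mathrm{econ}(S)=1\text{ and }\rho\notin S,\\0&\text{otherwise.}\end{cases}$$

Because the problem is unitary, $h_\rho(S)\ge1$ whenever $S$ contains a required node and omits $\rho$.

**Directed Relaxation for the Unitary NDC Problem:** Minimize $cx$ subject to

$$y(\delta^-(S))\ge h_\rho(S)\quad\text{for all }S\subseteq N,\tag{1a}$$
$$y_{ij}+y_{ji}\le x_{ij}\le b_{ij},\quad y_{ij},y_{ji}\ge0\quad\text{for all }\{i,j\}\in E.\tag{1b}$$

This is the relaxation of formulation (4) of [9], which is equivalent to their flow formulation (5). Let $Q_\rho$ be its projection onto $x$, and $\mathrm{LP}(\rho)$ its value. It is at least as strong as the *cutset relaxation*, given by $x(\delta(S))\ge\mathrm{econ}(S)$ and $0\le x\le b$.

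A *component* is a maximal set of two or more nodes connected by requirements of at least 2. Magnanti and Raghavan place the root in a component whenever one exists. Our counterexamples obey this rule.

For the Steiner forest problem, fix the order $T_1,\dots,T_P$, where each $|T_p|\ge2$. A *rooting* $R$ selects a node $\rho_p\in T_p$ for each $p$. There is a commodity $(p,v)$ for each $v\in T_q$ with $q\ge p$ and $v\ne\rho_p$. It is carried by a nonnegative flow $f^{pv}$ from $\rho_p$ to $v$ that uses no arc leaving $v$.

Let $z_p(v)$ be the value of this flow, or 0 if there is no such commodity, and put $z(v)=(z_1(v),\dots,z_P(v))$. Define the arc and node *loads* of index $p$ by

$$y^p_{ij}=\max_v f^{pv}_{ij},\qquad \ell_p(u)=\max_v f^{pv}(\delta^-(u)).$$

**Flow Relaxation for the Steiner Forest Problem:** Minimize $cx$ subject to

$$\textstyle\sum_p z_p(v)=1\quad\text{for every required node }v\text{ that is not a root},\tag{2a}$$
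$$z_p(v)\le z_p(\rho_q)\quad\text{for }v\in T_q\text{ and }p<q,\tag{2b}$$
$$\textstyle\sum_p (y^p_{ij}+y^p_{ji})\le x_{ij}\le1\quad\text{for }\{i,j\}\in E,\tag{2c}$$
$$\textstyle\sum_p\ell_p(u)\le1\quad\text{for }u\in N,\tag{2d}$$
$$f^{pv}=0\text{ on all arcs incident to }T_q\quad\text{for }q<p.\tag{2e}$$

This is the relaxation of formulation (14) of [9]. Their constraints (14e) and (14f) range over all ways to select one commodity per root, and taking maxima turns them into (2c) and (2d). We write $\mathrm{LP}(R)$ for the optimal value.

## 3. UNITARY PROBLEMS

### 3.1. Dependence on the Root

Let $H$ be the graph on nodes $o,u,u',a,a'$ with the *inner* edge $\{a,a'\}$ and six *outer* edges, which join each of $u,u'$ to each of $o,a,a'$. Form $G_m$ from copies $H_1,\dots,H_m$ of $H$ by identifying their nodes $o$. Give each pair $a_i,a'_i$ requirement 2 and every other pair requirement 1. The graph is planar, there are no Steiner nodes, and the components are the sets $\{a_i,a_i'\}$.

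**Theorem 3.1.** *Assume no edge replication.*

1. *In $G_2$, let the outer edges of $H_2$ cost 1 and all other edges cost 0. Then the cutset bound and $\mathrm{LP}(a_1)$ equal 3, while $\mathrm{LP}(a_2)=\mathrm{OPT}=4$.*
2. *In $G_m$, let outer edges cost 1 and inner edges cost 0. Then $\mathrm{OPT}=4m$, while $\mathrm{LP}(\rho)\le3m+1$ for every root $\rho$.*

**Proof.** In these instances, (1a) holds if $y$ supports a unit flow from the root to each node, and a unit flow in each direction between $a_i$ and $a'_i$. We use two capacity patterns on $H$.

The *cycle pattern* puts capacity 1 on the directed cycle $o,u,a,a',u',o$. It supports a unit flow between any two nodes of $H$, and its outer edges have total capacity 4.

The *half pattern* puts capacity 1/2 on each of the arcs

$$(o,u),\ (o,u'),\ (u,a),\ (u',a'),\ (a',u),\ (a,u'),\ (a,a'),\ (a',a).$$

Its inner edge has total capacity 1, and its outer edges have total capacity 3. It supports the following unit flows, each on two arc-disjoint paths:

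- from $o$ to $u$, along $o,u$ and $o,u',a',u$;
- from $o$ to $a$, along $o,u,a$ and $o,u',a',a$;
- from $a$ to $a'$, along $a,a'$ and $a,u',a'$.

Exchanging primed and unprimed nodes gives unit flows from $o$ to $u'$, from $o$ to $a'$, and from $a'$ to $a$.

Use the cycle pattern in one copy containing the root and the half pattern in all other copies. The root can send a unit to $o$, and $o$ can send a unit to every node, so the solution is feasible. This proves the upper bounds 3 and $3m+1$. Using the cycle pattern everywhere gives a feasible design, with cost 4 in part 1 and $4m$ in part 2.

Now take the root $a_i$. Constraint (1a) requires one unit of capacity entering each of

$$\{u_i\},\quad\{u_i'\},\quad\{a_i\},\quad\{a_i'\},\quad N\setminus\{u_i,u_i',a_i,a_i'\}.\tag{3}$$

These sets are disjoint, and every arc entering one of them belongs to $H_i$. Hence $x(E(H_i))\ge5$, and the outer edges of $H_i$ carry at least 4. Every feasible design lies in every $Q_{a_i}$, which gives the stated values of $\mathrm{LP}(a_2)$ and OPT.

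Finally, the cutset constraints for $\{a_2\}$, $\{a'_2\}$, and $\{u_2,u_2',a_2,a_2'\}$ require one unit on each of three disjoint pairs of outer edges. The cutset bound in part 1 is therefore at least 3. ■

Part 1 disproves Conjecture A: one root gives an exact bound, and the other gains nothing over the cutset relaxation. Part 2 shows that choosing the best single root does not avoid the loss.

### 3.2. A Limit on the Dependence

Let $Q_*=\bigcap_\rho Q_\rho$, where $\rho$ ranges over the required nodes. We can optimize over $Q_*$ by keeping a separate vector $y$ for each root. The next theorem limits what even this stronger model can gain.

The proof starts with the familiar device of reversing a flow between the old and new roots, which suffices for the Steiner tree problem. Here reversal can violate the higher requirements, and the added capacity must respect the bounds $b$.

**Theorem 3.2.** *For any unitary problem, any bounds $b$, and any $x\in Q_\rho$, the vector $\min\{b,\frac32x\}$ belongs to $Q_*$. In particular, $\mathrm{LP}(\rho')\le\frac32\mathrm{LP}(\rho)$ for all roots $\rho,\rho'$.*

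**Proof.** Fix a required node $\rho'\ne\rho$. Let $(x,y)$ satisfy (1) for $\rho$. By increasing $y$, we may assume $y_{ij}+y_{ji}=x_{ij}$. Call a set *active* if it contains a required node and omits $\rho'$.

There is a unit flow $f\le y$ from $\rho$ to $\rho'$. Set $w_{ij}=y_{ij}-f_{ij}+f_{ji}$. Then $w\ge0$ and $w_{ij}+w_{ji}=x_{ij}$. For an active set $S$, the value $w(\delta^-(S))$ equals $y(\delta^-(S))$ if $\rho\notin S$, and equals $y(\delta^-(S))+1$ otherwise. In both cases it is at least 1.

*Construction of new capacities.* Let $F$ be the set of edges with $\frac32x_{ij}>b_{ij}$. On arcs of edges outside $F$, put

$$\hat y_{ij}=(x_{ij}+w_{ij})/2\ \ge\ \max\{x_{ij}/2,\ w_{ij}\}.$$

Let $g(S)$ be the sum of these values over the arcs that enter $S$ and whose edges are outside $F$. Then

$$g(S)\ge1\quad\text{if $S$ is active and }\delta(S)\cap F=\emptyset.\tag{4}$$

For an edge $\{i,j\}\in F$ with $b_{ij}=1$, let $d_{ij}$ be the maximum of 0 and all numbers $1-g(U)$, where $U$ is active, $j\in U$, and $\delta(U)\cap F=\{\{i,j\}\}$.

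We claim that $d_{ij}+d_{ji}\le1$. This is clear if either term is zero. Otherwise let $U$ and $U'$ attain the two maxima. Their union is active and is crossed by no edge of $F$. By (4),

$$1\le g(U\cup U')\le g(U)+g(U')=2-d_{ij}-d_{ji}.$$

If $d_{ij}>1/2$, set $\hat y_{ij}=d_{ij}$ and $\hat y_{ji}=1-d_{ij}$, and call the arc $(j,i)$ *light*. Split the capacity $b_{ij}$ of every other edge of $F$ equally between its arcs. Now $\hat y_{ij}+\hat y_{ji}=\min\{b_{ij},\frac32x_{ij}\}$ on all edges.

*Verification.* We prove $\hat y(\delta^-(S))\ge h_{\rho'}(S)$ by induction on $|\delta(S)\cap F|$. We may assume $h_{\rho'}(S)>0$.

Suppose first that no light arc enters $S$. Every entering arc then has $\hat y_{ij}\ge x_{ij}/2$, which suffices if $\mathrm{econ}(S)\ge2$. If $\mathrm{econ}(S)=1$, then $S$ is active, and there are three possibilities.

- No edge of $F$ crosses $S$. Then (4) applies.
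- Exactly one does, with entering arc $(i,j)$. Either $b_{ij}\ge2$ and $\hat y_{ij}\ge1$, or $\hat y_{ij}\ge d_{ij}\ge1-g(S)$.
- At least two do. Each contributes at least 1/2.

Suppose next that a light arc $(j,i)$ enters $S$. Let $U$ attain $d_{ij}$, so that $g(U)=\hat y_{ji}<1/2$. Let $S'$ be either $S\cup U$ or $S\cap U$. The edge $\{i,j\}$ does not cross $S'$, and every arc entering $S'$ enters $S$ or $U$. Thus fewer edges of $F$ cross $S'$ than cross $S$, and

$$\hat y(\delta^-(S'))\le\hat y(\delta^-(S))-\hat y_{ji}+g(U)=\hat y(\delta^-(S)).$$

It remains to choose $S'$ with $h_{\rho'}(S')\ge h_{\rho'}(S)$. If $\mathrm{econ}(S)=1$, take the active set $S\cup U$. Otherwise, let $s,t$ be a pair attaining $\mathrm{econ}(S)\ge2$. Since $x(\delta(U))\le1+2g(U)<2$, the set $U$ does not separate this pair. Take $S\cap U$ if both nodes lie in $U$, and $S\cup U$ if neither does. The chosen set separates $s$ and $t$. ■

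### 3.3. Partition Inequalities

Let $N_0,\dots,N_p$ partition $N$, with $\mathrm{econ}(N_i)\ge1$ for each $i$. Let $I_1$ and $I_2$ index the parts with $\mathrm{econ}(N_i)=1$ and $\mathrm{econ}(N_i)\ge2$, respectively. Put $A=\frac12\sum_{i\in I_2}\mathrm{econ}(N_i)$, and let $X$ be the sum of $x$ over edges joining different parts. The *partition inequality* is

$$X\ge\begin{cases}p&\text{if }I_2=\emptyset,\\ \lceil A\rceil+|I_1|&\text{otherwise.}\end{cases}\tag{5}$$

Its *weak* form has $A$ in place of $\lceil A\rceil$.

Section 4.1 of [9] states that the directed formulation implies all weak partition inequalities. When $I_2\ne\emptyset$, the argument uses a commodity entering every part. No such commodity exists for the root's part if that part has requirement 1. The half pattern shows that the conclusion can indeed fail: for the partition (3), it gives $X=4$ where the weak inequality requires 5.

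The argument remains correct when there is at most one component and the root obeys the rule of Section 2. This includes the survivable network design problem. It also shows that $Q_*$ satisfies all weak partition inequalities, since we may choose a suitable root for each partition.

Following Goemans [5], we measure a class of inequalities by the largest factor by which it can raise an LP bound. Under unlimited replication, Theorem 4.4 of [9] bounds this factor by 10/9 for (5) relative to its weak form. That theorem is unaffected. Relative to the directed formulation, however, the factor is larger.

**Theorem 3.3.** *For unitary problems with unlimited edge replication, adding all partition inequalities to (1) raises its value by a factor of at most 5/4. This factor is attained.*

**Proof.** For attainment, take $G_2$ with root $a_1$. Give the seven edges of $H_2$ cost 1 and the other edges cost 0. The solution of Section 3.1 costs 4, and the inequality for the partition (3) forces cost at least 5.

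For the upper bound, let $(x,y)$ satisfy (1), with $\rho\in N_0$. We show that $\frac54x$ satisfies (5). Note that

$$X\ge\sum_i y(\delta^-(N_i))=\sum_i y(\delta^+(N_i)).\tag{6}$$

If $I_2=\emptyset$, this gives $X\ge p$. Assume $I_2\ne\emptyset$. The largest value of $\mathrm{econ}(N_i)$ occurs at least twice. Hence $A\ge2$, with equality only when the values in $I_2$ are $(2,2)$. If $A$ is fractional, then $A\ge9/2$, with equality only for $(3,3,3)$. As observed in [9], the weak inequality therefore gives (5) within a factor of 10/9. This settles the case $0\in I_2$, where (6) yields the weak inequality.

Let $0\in I_1$ and $t=|I_1|-1$. The two sums in (6) give $X\ge A+t$ and $X\ge A+1$, respectively. For $t=0$, the second is the weak inequality. The first gives $\frac54X\ge\lceil A\rceil+t+1$ if $A$ is integral and $A+t\ge4$, or if $A$ is fractional and $A+t\ge6$.

Only $t=1$ with $A\in\{2,9/2\}$ remains. Here $|I_2|\le3$. Write $I_1=\{0,1\}$ and $\Delta=X-A-1$. For $i\in I_2$, let $e_i=y(\delta^-(N_i))-\mathrm{econ}(N_i)/2$. By (6),

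$$y(\delta^-(N_0))+e_i\le\Delta,\qquad y(\delta^+(N_1))\le\Delta.$$

Since $\mathrm{econ}(N_0)=1$, the set $N_0\cup N_i$ separates any pair attaining $\mathrm{econ}(N_i)$. Its constraint gives

$$\mathrm{econ}(N_i)/2\le y(\delta^-(N_0))+y(\delta^-(N_i))-y(N_0,N_i),$$

so $y(N_0,N_i)\le\Delta$. At least one unit enters $\bigcup_{i\in I_2}N_i$, and therefore

$$1\le y(\delta^+(N_1))+\sum_{i\in I_2}y(N_0,N_i)\le4\Delta.$$

Thus $X\ge13/4>\frac45\cdot4$ when $A=2$, and $X\ge23/4>\frac45\cdot7$ when $A=9/2$. ■

## 4. THE STEINER FOREST PROBLEM

Call a Steiner forest instance *plain* if every edge costs 1, there are no Steiner nodes, and no node set consists of two adjacent nodes. We prove the following result.

**Theorem 4.1.**

1. *For every plain instance, every order, and every rooting $R$, we have $\frac23\mathrm{OPT}\le\mathrm{LP}(R)\le\mathrm{OPT}$.*
2. *For every $\varepsilon>0$, there are a plain instance, an order of its node sets, and two rootings $R,R'$ such that*
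$$\mathrm{LP}(R)\ge(1-\varepsilon)\mathrm{OPT},\qquad\mathrm{LP}(R')\le(\tfrac23+\varepsilon)\mathrm{OPT}.$$

*Consequently, the supremum of $\mathrm{LP}(R)/\mathrm{LP}(R')$ over plain instances is 3/2.*

### 4.1. Consequences of the Node Constraints

Given a feasible solution of (2), let $\tau_q=1-\sum_p\ell_p(\rho_q)$. This is the unused node capacity at $\rho_q$, and it lies in $[0,1]$.

**Lemma 4.2.** *In an instance without Steiner nodes, every feasible solution of (2) has the following properties.*

1. *If $v$ is not a root, then $\ell_p(v)=z_p(v)$ for all $p$.*
2. *If no neighbor of $v$ is a root, then $z(v)\le\sum_{u:\{u,v\}\in E}z(u)$.*
3. *If $v\in T_q\setminus\{\rho_q\}$, then $\tau_q\le z_q(v)$.*
4. *$x(E)\ge\sum_{p,v}\ell_p(v)=|N|-\sum_q\tau_q$.*

**Proof.** We always have $\ell_p(v)\ge z_p(v)$, so (2a) and (2d) give part 1. In part 2, commodity $(p,v)$ is conserved at each neighbor $u$. Its flow on $(u,v)$ is therefore at most $\ell_p(u)=z_p(u)$. For part 3, constraints (2a) and (2b) give

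$$z_q(v)=1-\sum_{p<q}z_p(v)\ge1-\sum_{p<q}z_p(\rho_q)\ge\tau_q.$$

For part 4, use $\ell_p(v)\le y^p(\delta^-(v))$ and (2c). The total load is 1 at a nonroot and $1-\tau_q$ at $\rho_q$. ■

**Proof of Theorem 4.1, part 1.** We claim that $\sum_v\ell_q(v)\ge2\tau_q$ for each $q$. If $|T_q|\ge3$, apply Lemma 4.2(3) to two nonroots of $T_q$. Otherwise $T_q=\{\rho_q,v\}$ with $v$ not adjacent to $\rho_q$. Commodity $(q,v)$ then contributes at least $\tau_q$ at $v$, and at least $\tau_q$ in total at the neighbors of $v$.

The total load $\Lambda=|N|-\sum_q\tau_q$ thus satisfies $\Lambda\ge2(|N|-\Lambda)$. It follows that $x(E)\ge\frac23|N|\ge\frac23\mathrm{OPT}$. The other inequality holds because (2) is a relaxation. ■

In general, two nodes of the same set can have different vectors $z$. Each can take a different portion of what its root receives from earlier roots, and obtain the remainder from its own root. Placing the root at a leaf removes this freedom.

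**Lemma 4.3.** *Suppose there are no Steiner nodes, $\rho_q$ has degree one, and its neighbor $u$ belongs to $T_q$. Then $z(v)=z(u)$ for every $v\in T_q\setminus\{\rho_q\}$.*

**Proof.** For $p<q$, constraint (2b) and Lemma 4.2(2) give $z_p(v)\le z_p(\rho_q)\le z_p(u)$. All flow leaving $\rho_q$ enters $u$, so $z_q(v)\le\ell_q(u)=z_q(u)$. Entries with $p>q$ vanish. Hence $z(v)\le z(u)$, and both vectors sum to 1. ■

### 4.2. The Construction

Fix integers $k\ge2$ and $L\ge1$, and let $M=4^L$. Every edge costs 1. There are two kinds of node sets, *pairs* and *cells*.

**Cells.** Each cell contains a *first port*, a *second port*, and a *leaf* adjacent only to the first port. All ports of all cells are pairwise adjacent. A cell can also contain the middle nodes and probes described below.

For $n=0,\dots,L$, level $n$ has one cell $C^n_w$ for each word

$$w\in\{1,2,3\}^n\times\{1,2,3,4\}^{L-n}.$$

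**Blocks.** Each level-0 cell $C^0_w$ contains $k$ *middle nodes*, two of which are its ports. For this cell, create $k$ pairs $\{s,t\}$ of new nodes. Join both nodes of each pair to all $k$ middle nodes. We call these pairs and middle nodes *block $w$*. Apart from the edge between its ports, a block is the gap instance of [2].

**Probes.** A *probe of a cell $C$ on two given ports* is a new node that belongs to $C$ and is adjacent to exactly those two ports.

**Compressors.** For each stage $n=1,\dots,L$, fix the letters in all positions except position $n$. This determines four cells of level $n-1$, the *inputs*, and three cells of level $n$, the *outputs*. Name the inputs $A_{11},A_{12},A_{21},A_{22}$ and the outputs $X_1,X_2,X_3$. Create two *auxiliary cells* $W_1,W_2$. For each $\alpha,\beta\in\{1,2\}$, add:

- a probe of $A_{\alpha\beta}$ on the two ports of $W_\alpha$;
- a probe of $A_{\alpha\beta}$ on the two ports of $X_\beta$;
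- a probe of $W_\alpha$ on the first ports of $X_\beta$ and $X_3$.

Do this for every choice of the fixed letters.

**Order.** List all pairs first and then the level-0 cells. For $n=1,\dots,L$, continue with the auxiliary cells of stage $n$ and then the level-$n$ cells.

The instance is plain and its graph is connected. There are $\sum_{n=1}^L3^{n-1}4^{L-n}<M$ compressors. Each contributes 27 nodes: the ports and leaves of five cells, and twelve probes. The blocks and the level-0 leaves contribute $(3k+1)M$ nodes. Therefore

$$\mathrm{OPT}\le|N|\le(3k+28)M.\tag{7}$$

In both rootings, the root of each pair is its node $s$. Rooting $R$ selects the leaf of every cell. Rooting $R'$ selects the first port of every cell.

### 4.3. Comparing the Two Rootings

We first show that, under $R$, the vectors of all $4^L$ blocks are dominated by one vector whose entries sum to only $3^L$.

**Lemma 4.4.** $\mathrm{LP}(R)\ge3kM-k3^L$.

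**Proof.** Take any feasible solution. By Lemma 4.3, the nonroots of a cell $C$ have a common vector $z(C)$, whose entries sum to 1. No port is a root. Applying Lemma 4.2(2) to the probes of a compressor gives

$$z(A_{\alpha\beta})\le2z(W_\alpha),\qquad z(A_{\alpha\beta})\le2z(X_\beta),\qquad z(W_\alpha)\le z(X_\beta)+z(X_3).$$

Average the first two inequalities, and apply the third with $3-\beta$ in place of $\beta$. We obtain

$$z(A_{\alpha\beta})\le z(X_\beta)+z(W_\alpha)\le z(X_1)+z(X_2)+z(X_3).\tag{8}$$

Induction on $n$, using (8), now shows that for every level-0 word $w$,

$$z(C^0_w)\le\sum_{u\in\{1,2,3\}^n}z\big(C^n_{u\,w_{n+1}\cdots w_L}\big).$$

For $n=L$, the right side is a vector $Z$ that does not depend on $w$. Its entries sum to $3^L$.

Let $T_p=\{s,t\}$ be a pair in block $w$. The neighbors of $t$ are the $k$ middle nodes of that block. By parts 3 and 2 of Lemma 4.2,

$$\tau_p\le z_p(t)\le k\,z_p(C^0_w)\le kZ_p.$$

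The pairs therefore contribute at most $k3^L$ to $\sum_q\tau_q$. Each cell contributes at most 1. Since $|N|$ is at least $3kM$ plus the number of leaves, and each cell has one leaf, Lemma 4.2(4) completes the proof. ■

Under $R'$, the two probes of an auxiliary cell can have different vectors, and (8) no longer holds.

**Lemma 4.5.** $\mathrm{LP}(R')\le|N|-kM\le(2k+28)M$.

**Proof.** We specify the flow values, route the flows, and then check feasibility and cost.

*Flow values.* For a node set $T$, let $e_T$ be the unit vector of its index. Assign a probability vector $\pi(C)$ to each cell as follows. Let $\pi(C^0_w)$ be uniform on the indices of the $k$ pairs in block $w$. In each compressor, set

$$\pi(W_\alpha)=\tfrac12\big(\pi(A_{\alpha1})+\pi(A_{\alpha2})\big)\quad(\alpha=1,2),$$
$$\pi(X_\beta)=\tfrac12\big(\pi(A_{1\beta})+\pi(A_{2\beta})\big)\quad(\beta=1,2),$$
$$\pi(X_3)=\tfrac12(e_{W_1}+e_{W_2}).$$

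Each $\pi(C)$ is supported on indices of sets preceding $C$. Its entry at the index of any pair is at most $1/k$.

For a pair $T=\{s,t\}$, set $z(s)=0$ and $z(t)=e_T$. For a node $v$ of a cell $C$, set $z(v)=\pi(C)$, with one exception. If $v$ is the probe of $W_\alpha$ on $X_\beta$ and $X_3$, set

$$z(v)=\tfrac12\pi(A_{\alpha\beta})+\tfrac12e_{W_\alpha}.\tag{9}$$

These values satisfy (2a). They satisfy (2b) because $\frac12\pi(A_{\alpha\beta})\le\pi(W_\alpha)$.

*Routes.* Only the roots of pairs and auxiliary cells send flow. In a pair, $s$ sends its unit to $t$ by routing $1/k$ through each middle node. It serves each middle node by the direct edge.

For all remaining commodities, define the *hub* of a pair in block $w$ to be the first port of $C^0_w$. The hub of an auxiliary cell is its root. Each commodity travels first from its root to its hub, by the direct edge if these differ. It then continues as follows.

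- To reach a port, it uses the direct edge.
- To reach a leaf, it passes through the first port of that cell.
- To reach a probe of an input $A_{\alpha\beta}$, it divides equally between the probe's two neighbors.
- To reach the probe in (9), it passes through the first port of $X_3$ if it originates in $W_\alpha$, and through the first port of $X_\beta$ otherwise.

Every move from a hub to a different port uses the direct edge.

*Feasibility.* We claim that $\ell_p(v)\le z_p(v)$ for all $p$ and $v$. Only commodities passing through $v$ need checking.

At a middle node, each such commodity originates in a pair of the same block and carries at most $1/k$. A commodity bound for a leaf of $C$ carries $\pi_p(C)$ through the first port of $C$. The remaining passages lead to probes, and are covered by

$$\tfrac12\pi(A_{\alpha\beta})\le\pi(W_\alpha),\qquad\tfrac12\pi(A_{\alpha\beta})\le\pi(X_\beta),\qquad\tfrac12e_{W_\alpha}\le\pi(X_3).$$

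This proves the claim, and with it (2d). It also proves (2e), since $z_p$ vanishes on all sets preceding $T_p$.

Set $x_{ij}=\sum_p(y^p_{ij}+y^p_{ji})$. Every edge is used in at most one direction. In particular, flow between ports always goes from an earlier cell to a later one. If an edge is used toward $j$, then $x_{ij}\le\sum_p\ell_p(j)\le1$. Thus (2c) holds.

*Cost.* At a port, middle node, or leaf, all flow of a given index arrives on a single arc. A probe or a node $t$ receives only commodities destined for it. Consequently $\sum_py^p(\delta^-(v))\le1$ at every node. This sum is zero at the $kM$ nodes $s$. Hence $x(E)\le|N|-kM$, and (7) gives the last inequality. ■

**Proof of Theorem 4.1, part 2.** By (7), Lemmas 4.4 and 4.5, and $\mathrm{LP}(R)\le\mathrm{OPT}$,

$$\frac{\mathrm{LP}(R)}{\mathrm{OPT}}\ge\frac{3-(3/4)^L}{3+28/k},\qquad\frac{\mathrm{LP}(R')}{\mathrm{OPT}}\le\frac{2+28/k}{3-(3/4)^L}.$$

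Take $k$ and $L$ sufficiently large. ■

This disproves Conjecture B. Improving the factor 3/2, on any class of instances, would also improve the lower bound of [2] for the bidirected cut relaxation. To see this, use the demand pairs $\{\rho_q,v\}$ with $v\in T_q\setminus\{\rho_q\}$, and assign the share $z_p(v)$ of each pair to $\rho_p$. By (2b), both endpoints can receive this share within $y^p$. Reversing the arcs therefore turns a solution of (2) into a solution of that relaxation with no greater cost.

The same observation, together with the gap bound in [1, Theorem 1], limits the ratio between two rootings to $2-1/115000$ on arbitrary instances.

### 4.4. Removing the Dependence

For a fixed order, one model can dominate all rootings at once. We use a common assignment for all nodes of a set, as Schmidt, Zey, and Margot [10] do, and impose indegree equations. The variables are $x$, arc capacities $y^p\ge0$, and shares $\sigma_{pq}\ge0$, with $\sigma_{pq}=0$ for $p>q$. In addition to (2c), require

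$$\textstyle\sum_p\sigma_{pq}=1,\qquad\sigma_{pq}\le\sigma_{pp},\tag{10a}$$
$$y^p(\delta^-(S))\ge\sigma_{pq}\quad\text{if }\rho_p\notin S\text{ and }S\cap T_q\ne\emptyset,\tag{10b}$$
$$y^p(\delta^-(\rho_p))=0,\qquad y^p(\delta^-(v))=\sigma_{pq}\quad\text{for }v\in T_q\setminus\{\rho_p\},\tag{10c}$$
$$\textstyle\sum_py^p(\delta^-(v))\le1\quad\text{for }v\in N.\tag{10d}$$

**Proposition 4.6.** *For a fixed order of the node sets, this model is a relaxation of the Steiner forest problem. Its value does not depend on the rooting, and is at least $\mathrm{LP}(R)$ for every rooting $R$.*

**Proof.** Given a minimal feasible forest, orient each tree away from its root of least index, and assign the sets in that tree to this root. All constraints hold.

To move the root of $T_p$ from $\rho_p$ to $\rho'_p$, reverse within $y^p$ a flow of value $\sigma_{pp}$ from $\rho_p$ to $\rho'_p$. Edge totals do not change. The indegree of $\rho_p$ rises by $\sigma_{pp}$, that of $\rho'_p$ falls by the same amount, and all others stay fixed. Thus (10c) and (10d) hold for the new root.

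Consider a set omitting $\rho'_p$. Its entering capacity is unchanged if it also omits $\rho_p$, and otherwise rises by $\sigma_{pp}\ge\sigma_{pq}$. So (10b) holds as well, and the value is independent of the rooting.

Finally, for any rooting and any commodity $(p,v)$ with $v\in T_q$, choose an acyclic flow $f^{pv}\le y^p$ of value $\sigma_{pq}$. These flows satisfy (2). ■

## 5. CONCLUDING REMARKS

The root independence of the directed Steiner tree relaxation does not extend to either generalization in [9]. For the Steiner forest problem, the roots alone can account for a factor approaching 3/2, even with unit costs and no Steiner nodes. For unitary problems, they can account for a factor of 4/3, even on planar graphs with requirements 1 and 2. Both losses are avoidable, by using the model of Section 4.4 in the first case and $Q_*$ in the second.

Two constants remain undetermined. For unitary problems without replication, the worst ratio between two roots lies in $[4/3,\,3/2]$. For Steiner forest instances that need not be plain, the worst ratio between two rootings lies in $[3/2,\,2-1/115000]$. Our Steiner forest construction also uses large node sets and a prescribed order. It leaves open how much the roots can matter when all node sets are pairs, or when the order is chosen optimally.
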